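# The output of a geometry-based deep equilibrium model with positivity-preserving backtracking can be uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the convergence theory for the deep equilibrium model of Yang, Ratti and Guo cannot be made effective. We study their mirror descent iteration in exact arithmetic, with the backtracking search restarted from the same trial step at every iteration. For either of their fidelities, any rational backtracking parameters and any fixed periodic grid of size at least $5\times5$, we construct one regularizer of their form, with $5\times5$ filters and computable weights, whose denoising iteration simulates a universal counter machine. On a family of rational input images, the iterates stay away from zero and converge linearly to a critical point. Nevertheless, no algorithm approximates that point to accuracy $1/5$, and no computable function of the input bounds the number of iterations needed to halve the objective gap. The regularizer is designed rather than trained, and the result does not cover constant or nonincreasing step sizes.

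## 1 Introduction

Speckle in coherent imaging is usually described by the model
$$y=(Ax)\odot\text{(Gamma noise of mean one)},$$
where $A$ is a known operator and $\odot$ is the pixelwise product. A deep equilibrium (DEQ) model [1] restores $x$ by running a learned iteration to its limit, so that the limit is the output of the network.

The fidelities used for such noise lack a Lipschitz gradient, which has led to mirror descent schemes based on relative smoothness [2, 3]. Daniele et al. [4] built a DEQ model of this kind for Poisson data. Yang, Ratti and Guo [5] treated Gamma noise, with an explicit geometric regularizer and a backtracking rule that tests positivity as well as energy decrease. Their convergence theorem for this rule [5, Section 4.1] is qualitative. It is natural to ask for a bound on the number of iterations, or at least for some procedure that approximates the output.

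Several quantitative results are known for related methods. De Marchi, Malitsky and Taylor [6] obtained a tight $O(\log k/k)$ rate for convex problems with logarithmic barriers. For nonconvex problems, gradient descent can spend exponential time near saddle points [7]. Anagnostides et al. [8] proved exponential lower bounds for follow-the-regularized-leader in potential games, and a doubly exponential one for fictitious play. Chen, Li and So [9] showed that Bregman methods can stagnate near the boundary for any prescribed time, with data chosen according to that time. Online gradient descent can encode polynomial-space computations [10]. None of these results excludes a computable iteration bound in terms of the input length.

Undecidability has been established in other settings. Piecewise affine maps can simulate universal machines [11, 12], and we borrow the idea of such a simulation, but those maps are not descent methods. Symmetric Hopfield networks, which do have an energy, simulate space-bounded computations [13]. Computability barriers for inverse problems [14] concern inputs that are accessible only through approximations, whereas our inputs are exact rational images.

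In this work, we prove that neither an iteration bound nor an approximation procedure exists for the algorithm of [5], already when $A=I$ (Theorem 6 and Corollary 7). To our knowledge, this is the first undecidability result for the limit of a monotone descent method on a fixed analytic objective (Remark 1).

The mechanism is the positivity test. A saturated pixel does not move, but its partial derivative decides whether the first trial step is rejected. It can therefore turn an arbitrarily small signal into a choice between two step sizes, and this choice acts on every other pixel. We use this one bit of feedback to operate three counters, stored in pixels that converge geometrically. If the simulated machine halts, another saturated pixel is released and falls from $1$ to about $1/2$.

Section 2 specifies the model and the algorithm. Section 3 constructs the regularizer, and Section 4 analyzes the iteration and proves the main results. Section 5 concludes. An approximation lemma is proved in Appendix A.

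## 2 Deep equilibrium inference with backtracking

We recall the model of [5] for grayscale images, with intensity bound $1$, regularization parameter $1$ and $A=I$. Images are defined on a periodic grid $\Omega$ whose sides have length at least $5$.

### 2.1 The variational model

The energy is
$$\Psi(x)=\mathcal D(x;y)+R_\theta(x)+\iota_{[0,1]^\Omega}(x),\qquad \mathcal D(x;y)=\sum_{p\in\Omega}d(x_p;y_p).$$
The fidelity is paired with a separable Bregman potential, generated by a scalar function $h$, in one of two ways.

- (AA-type) $d(u;y)=y/u+\log u$ and $h(u)=1/u$.
- (KL-type) $d(u;y)=u-y\log u$ and $h(u)=-\log u$.

In both cases $h'(1)=-1$ and $h''\ge1$ on $(0,1]$. We write $D_h$ for the Bregman distance.

We only need the area part of the regularizer, so the curvature weights are set to zero:
$$R_\theta(x)=\sum_{p\in\Omega}\sum_l\psi_l\big((k_l*x)_p\big)\,\mathcal A_p(x),\qquad \mathcal A_p(x)=\sqrt{1+|(\nabla^+x)_p|^2}.\tag{1}$$
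Here $\nabla^+$ is the forward difference gradient, and the $k_l$ are $5\times5$ filters of unit norm, expanded in the full DCT basis. Each $\psi_l$ is a linear combination of Gaussians with uniformly spaced centers.

### 2.2 The backtracking iteration

Fix rational numbers $\tau_0>0$ and $\eta,\gamma\in(0,1)$, and let $F=\mathcal D(\cdot\,;y)+R_\theta$. The trial point with step $\tau$ is
$$x^+_p=\min\Big\{1,\ (h')^{-1}\big(h'(x_p)-\tau\,\partial_pF(x)\big)\Big\}.$$
At every iteration, Algorithm 1 of [5] accepts the first $\tau$ in the list $\tau_0,\eta\tau_0,\eta^2\tau_0,\dots$ that satisfies
$$h'(x_p)-\tau\,\partial_pF(x)<0\quad\text{for all }p,\tag{P}$$
$$F(x)-F(x^+)>\frac\gamma\tau D_h(x^+,x).\tag{S}$$
If a fixed point is reached, the sequence stays there. As in [5], the initial image is $x^0=A^\top y=y$.

Replacing $(F,\tau)$ by $(\tau_0F,\tau/\tau_0)$ changes neither the trial points nor the tests. From now on we therefore write
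$$F=\tau_0\big(\mathcal D(\cdot\,;y)+R_\theta\big),$$
and the trial steps are $1,\eta,\eta^2,\dots$.

## 3 Encoding a counter machine in the regularizer

We first simulate a counter machine by an ideal system with two step sizes. We then encode this system in a polynomial, and finally realize the polynomial by a regularizer of the form (1).

### 3.1 An ideal system with two step sizes

A two-counter machine has states $0,1,\dots,Q$ and counters $c_1,c_2\in\{0,1,2,\dots\}$. State $0$ is the halting state. Every other state carries one instruction, of one of two types:

- increment $c_b$ and jump;
- jump if $c_b=0$, and otherwise decrement $c_b$ and make a second specified jump.

On input $N\ge1$, the machine starts in state $1$ with counters $(N,0)$. By Minsky's theorem [15, Chapter 14], there is such a machine whose set of halting inputs is undecidable.

Fix a machine. We use vectors $w=(\rho,q,c_1,c_2)$, and represent a configuration by the vector with $\rho=1$ and state $q$. We rewrite the program as a list of rules $(L_i,v_i)$, $1\le i\le J$, where $L_i$ is a linear form and $v_i\in\mathbb Z^4$ has first component zero.

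Rule $1$ is $L_1=q$, $v_1=0$. The remaining rules are listed by increasing state $u$. An increment instruction contributes one rule, with form $q-u\rho$. A test instruction contributes a rule with form $q-u\rho+c_b$ for its zero branch, followed by one with form $q-u\rho$ for its other branch. In each case $v_i$ is the change of configuration.

For a configuration $C$, let $i$ be the first index with $L_i(C)=0$. Then $C+v_i$ is the next configuration, and $i=1$ exactly when the machine has halted. Moreover,
$$L_j(C)\ge1\quad(j<i),\qquad L_j(C)\ge-J\quad(1\le j\le J).\tag{2}$$

Set $M=J+1$, $n=4M$ and $\alpha_\tau=1-\tau/2$. By monotonicity, there is a unique $\nu\in(1/2,1)$ with
$$(1-\nu)(1-\eta\nu)^M=(\alpha_1\alpha_\eta^M)^n.$$
Thus there is an algebraic number $\beta$ such that
$$\alpha_\eta^{-n}(1-\eta\nu)=\beta,\qquad \alpha_1^{-n}(1-\nu)=\beta^{-M}.\tag{3}$$
We have $\beta>1$. Otherwise, strict convexity of $\tau\mapsto\alpha_\tau^n$ would give
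$$1-\eta\nu\le\alpha_\eta^n<1-\eta+\eta\alpha_1^n.$$
Then $1-\nu<\alpha_1^n$, so that $\beta^{-M}<1$, which contradicts $\beta\le1$.

The ideal system has states $(j,w)$ with $0\le j\le2M-1$. With $K=M/(1-\beta^{-1})$, define the affine functions
$$G_j(w)=\begin{cases}1,&j=0,\\ \beta^{-j}L_j(w)-\frac12+K(1-\beta^{-j}\rho),&1\le j\le J,\\ -\frac12+K(1-\beta^{-M}\rho),&M\le j\le2M-1.\end{cases}$$
If $G_j(w)>0$, the system takes a *short* step: $\tau=\eta$ and $j^+=j+1$. Otherwise it takes a *long* step: $\tau=1$ and $j^+=0$. In both cases,
$$w^+=\alpha_\tau^{-n}\big((1-\tau\nu)w+\tau f(j)\big).\tag{4}$$
Here $f(j)=0$ for $j\le M$. The other values are defined successively, for $i=J,J-1,\dots,1$, by
$$2^nf(2M-i)+\eta\,\alpha_\eta^{-n}\sum_{j=M+1}^{2M-i-1}\beta^{M-i-j-1}f(j)=v_i.\tag{5}$$
In particular, the first component of every $f(j)$ is zero.

Let $H$ denote the number of short steps taken so far, minus $M$ times the number of long steps.

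**Lemma 1.** *Start from $(0,C)$, where $C$ is a configuration to which rule $i$ applies. The system takes $i$ short steps, one long step, $2M-i$ short steps and one long step, and arrives at $(0,C+v_i)$ with $H=0$. Throughout this block, $|G_j(w)|\ge1/2$ and $|H|\le M$, and $\beta^{-H}w-C$ is bounded independently of $C$. The value $j=2M-1$ occurs if and only if $i=1$.*

*Proof.* By (3) and (4), each step adds $\tau\alpha_\tau^{-n}\beta^{-H^+}f(j)$ to $\beta^{-H}w$. Hence $\rho=\beta^H$ throughout, and $w=\beta^HC$ until some $j>M$ has been used.

In the first run of short steps, $H=j$. For $j\ge1$ this gives $G_j(w)=L_j(C)-1/2$. By (2), the run ends at $j=i$.

In the second run, $H=j+i-M\le j-1$. For $1\le j\le J$, (2) gives
$$G_j(w)\ge-J-\tfrac12+K(1-\beta^{-1})=\tfrac12.$$
For $j\ge M$, we have $G_j(w)\ge1/2$ when $H<M$, and $G_j(w)=-1/2$ when $H=M$. This run therefore ends at $j=2M-i$, and the following long step restores $H=0$.

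The total increment of $\beta^{-H}w$ is the left side of (5), which equals $v_i$. The remaining assertions follow from this description. $\square$

### 3.2 A polynomial energy

The index $j$ will be stored in a ratio of two small variables. Define
$$r_0=4,\qquad r_{j+1}=\alpha_\eta^{-2}\big((1-\eta)r_j+\eta\big).\tag{6}$$
This affine map has slope in $(0,1)$ and fixed point $4/\eta>4$, so the $r_j$ are distinct.

For a scalar or vector function $\varphi$ on $\{0,\dots,2M-1\}$, let $\varphi^\sharp$ be the Lagrange polynomial with $\varphi^\sharp(r_j)=\varphi(j)$. Put
$$[\varphi](z,\zeta)=z^n\varphi^\sharp(\zeta/z^2).$$
Since $n=4M$, this is a polynomial, and all its monomials have degree at least $2M\ge4$.

Choose a pixel $o$, and a set $S\ni o$ of ten pixels in the $5\times5$ window centered at $o$. We define a base image $\bar x$ and local coordinates around it.

- Six *machine pixels* of $S$, including $o$, have $\bar x_o=1/8$ and $\bar x_p=1/2$ otherwise. Their coordinates $\sqrt{h''(\bar x_p)}\,(x_p-\bar x_p)$ are called $z$ (at $o$), $\zeta$ and $w=(\rho,q,c_1,c_2)$.
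- The other four pixels of $S$ have $\bar x_p=1$. Their coordinates $1-x_p$ are called $t$ (*test*), $s$ (*output*, at the pixel $p_*$) and $\ell_1,\ell_2$ (*input*).
- The *background* pixels $p\notin S$ have $\bar x_p=1$ and coordinates $1-x_p$.

Derivatives are taken in these coordinates from now on. We write $\|x\|_{\rm loc}$ for the largest absolute value of a local coordinate.

Write $G_j(w)=\langle\pi(j),w\rangle+\pi_0(j)$. Let $\chi(2M-1)=2000$, and let $\chi(j)=0$ for all other $j$. Set
$$V(s)=\frac1{100}\Big(\frac{s^3}3-\frac{s^2}4\Big),\qquad -V'(s)=\frac{s}{100}\Big(\frac12-s\Big).$$
The target energy is $F_0=P+\frac12\sum_{p\notin S}(1-x_p)$, where
$$\begin{aligned}
P={}&\tfrac14z^2+\tfrac12\zeta^2+\tfrac\nu2|w|^2-\zeta z^2-\langle[f],w\rangle\\
&+t\big(1+\langle[\pi],w\rangle+z^n[\pi_0]\big)\\
&+V(s)+s\big(z^{2n}-[\chi]^2\big)\\
&+\tfrac12(\ell_1+\ell_2)-\ell_1z-4\ell_1^2\zeta-\ell_1^n(\rho+q)-\ell_2c_1+\ell_1^2(s-t).
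\end{aligned}\tag{7}$$
The four lines implement the memory, the choice of step, the detection of halting and the loading of the input. All coefficients are algebraic.

### 3.3 Realization by filters and influence functions

Let $\mathcal B$ be the box of images with $x_o\in[1/16,3/16]$ and $x_p\in[1/4,1]$ for $p\ne o$.

**Lemma 2.** *For every $\varepsilon>0$, there is a regularizer (1) with rational filters, rational centers, unit widths and computable weights such that*
$$E=\tau_0\big(\mathcal D(\cdot\,;\bar x)+R_\theta\big)-F_0$$
*satisfies, on $\mathcal B$,*
$$|E|+\|\nabla^2E\|\le\varepsilon,\qquad\|\nabla E(x)\|\le\varepsilon\|x\|_{\rm loc}^{2n+1}.\tag{8}$$

*Proof.* Let $W_px\in\mathbb R^{25}$ be the window of $x$ centered at $p$. The factor $\mathcal A_p(x)$ is a positive analytic function $\mathcal A(W_px)$ of this window. Put $g(u)=(1-u)/(2\tau_0)-d(u;1)$.

For a window $v\in[1/16,1]^{25}$ with central entry $v_o$, define
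$$\Phi_0(v)\mathcal A(v)=\begin{cases}g(v_o),&v_o\ge1/4,\\[1mm] P(v)/\tau_0-\sum_{p\in S}d(v_p;\bar x_p)-\sum_{p\in S\setminus\{o\}}g(v_p),&v_o\le3/16.\end{cases}$$
A cutoff in $v_o$ extends $\Phi_0$ smoothly to the whole cube. For $x\in\mathcal B$, the second case occurs only for the window centered at $o$. Therefore
$$\sum_p\Phi_0(W_px)\mathcal A_p(x)=F_0(x)/\tau_0-\mathcal D(x;\bar x).$$

By Lemma 8, there is a finite sum $\Phi$ of Gaussian ridge functions that is arbitrarily close to $\Phi_0$ in $C^{2n+2}$ and has the same derivatives up to order $2n+1$ at every $W_p\bar x$. Its weights are computable, because these derivatives of $\Phi_0$ are.

Finitely many rational centers lie on a uniform grid, so $\sum_p\Phi(W_px)\mathcal A_p(x)$ has the form (1). The resulting $E$ is arbitrarily small in $C^{2n+2}(\mathcal B)$, and its derivatives up to order $2n+1$ vanish at $\bar x$. Taylor's formula gives (8). $\square$

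## 4 Analysis of the forward pass

We choose three small positive constants in the following order: $m_0$, then $\varepsilon$ (which fixes $\theta$), and then a rational $\delta_0$. They depend only on the machine, the grid, the fidelity and the backtracking parameters. Constants in $O(\cdot)$ may depend on these data, but not on $m_0,\varepsilon,\delta_0$, the input $N$ or the iteration number.

For $N\ge1$, put $\delta=\delta_0/N$. Let $y^N$ be the image with
$$\ell_1=\delta,\qquad\ell_2=N\delta^n,$$
and all other local coordinates zero. It is rational and has bit length $O_{\delta_0}(\log(N+1))$. For this observation,
$$F=F_0+E+E_N,$$
where $E_N$ depends only on the two input pixels, and its first two derivatives are $O(\delta)$ on $\mathcal B$.

### 4.1 Simulation of the machine

Write $m=\max\{|z|,|\zeta|,\|w\|_\infty\}$. Let $\mathcal U\subset\mathcal B$ be the set where $m\le m_0$, $0\le s\le2/3$, and the test, input and background pixels equal $1$.

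**Lemma 3.** *Let $x\in\mathcal U$ and $0<\tau\le1$. Then (P) is equivalent to $\tau\,\partial_tF(x)<1$, and it holds whenever $\tau\le\eta$. If (P) holds, then the trial point belongs to $\mathcal U$ and has the following properties.*

1. *Each machine coordinate $\xi$ satisfies $\xi^+=\xi-\tau\mu\,\partial_\xi F$, with $\mu=1+O(|\xi|+|\partial_\xi F|)$.*
2. *We have $s^+=\max\{0,s-\tau\mu_s\partial_sF\}$, with $\mu_s\in[1/128,2]$ and $|s^+-s|\le1/100$.*
3. *We have $m^+\le\max\{m,C_0\varepsilon s\}$ for a constant $C_0=O(1)$.*

*Proof.* For a pixel at $1$ with coordinate $u=1-x_p$, condition (P) reads $\tau\partial_uF<1$. If in addition $\partial_uF>0$, the projection returns the pixel to $1$.

On $\mathcal U$, this derivative is $1+O(m_0+\varepsilon)$ for the test pixel. It is $1/2+O(m_0+\varepsilon+\delta)$ for the input and background pixels. The machine derivatives are $O(m_0+\varepsilon)$, and $|\partial_sF|\le1/500$. Hence only the test pixel can violate (P), and it cannot do so when $\tau\le\eta$.

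The mean value theorem for $h'$ gives items 1 and 2. In item 2, $\mu_s=1/h''(u)$ for some $u\in[1/4,1.01]$.

By (7) and (8), each machine coordinate satisfies
$$\partial_\xi F=\lambda_\xi\xi+O(m^2+\varepsilon s),\qquad\lambda_\xi\in[1/2,1].$$
We may assume $\mu\in[0.9,1.1]$, and then $|1-\tau\mu\lambda_\xi|\le1-\tau/3$. For small $m_0$, it follows that
$$m^+\le(1-\tau/4)m+O(\tau\varepsilon s).$$
This proves item 3, and also $m^+\le m_0$ when $\varepsilon$ is small.

Finally, $\partial_sF=V'(s)+O(m_0+\varepsilon)>0$ for $s\in[3/5,2/3]$. Together with item 2, this gives $s^+\le2/3$. $\square$

Let $(j_k,\bar w_k)_{k\ge1}$ be the ideal trajectory starting from $(0,(1,1,N,0))$. Denote its steps by $\bar\tau_k$ and its heights by $H_k$. Let $k^*$ be the first index with $j_k=2M-1$, with $k^*=\infty$ if there is none.

By Lemma 1, $k^*$ is finite exactly when the machine halts. If it halts after $T(N)$ transitions, then $k^*>T(N)$. Moreover, $|H_k|\le M$ and $\|\bar w_k\|=O(N+k)$.

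**Proposition 4 (Simulation).** *Let $x^0=y^N$. For all integers $1\le k\le k^*$, the accepted step at $x^k$ is $\bar\tau_k$, and*
$$x^k\in\mathcal U,\qquad s_k=0,\qquad 0<m_k=z_k\le2\delta(1-\eta/4)^{k-1},\qquad F(x^k)\ge F(\bar x).\tag{9}$$
*If $k^*<\infty$, then $x^{k^*+1}\in\mathcal U$ satisfies $s>0$ and $s\ge10^4m^{2n}$.*

*Proof.* Write $\hat r=\zeta/z^2$ and $\hat w=w/z^n$.

**1. The first iteration loads the input.** At $x^0$, equations (7) and (8) give
$$\partial_tF=1-\delta^2+O(\delta^{2n+1}),\qquad\partial_sF=\delta^2+O(\delta^{2n+1}).$$
The input and background derivatives are $1/2+O(\varepsilon+\delta)$, and the machine derivatives are $O(\delta)$. Thus $\tau=1$ satisfies (P). At the trial point, all pixels other than the machine pixels equal $1$.

The energy decreases by $\delta/2+O(\delta^2)$, whereas $D_h=O(\delta^2)$. Hence (S) holds. The formula in Lemma 3(1) also applies at $x^0$, by the same use of the mean value theorem, and the last line of (7) gives
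$$z_1=\delta(1+O(\delta)),\qquad\hat r_1=4+O(\delta),\qquad\hat w_1=(1,1,N,0)+O(N\delta).\tag{10}$$

**2. The normalized variables follow the ideal system.** We use induction on $k$. Suppose that, for all $i\le k$,
$$x^i\in\mathcal U,\quad s_i=0,\quad0<z_i\le2\delta(1-\eta/4)^{i-1},\quad|\hat r_i-r_{j_i}|\le1,\quad\|\hat w_i-\bar w_i\|\le1,\tag{11}$$
and that the steps at $x^1,\dots,x^{k-1}$ were the ideal ones. By (10), this holds for $k=1$. The bound on $z_i$ implies
$$\sum_{i\le k}z_i(N+i)=O(\delta_0).\tag{12}$$
At each of these iterates we therefore have $\zeta=O(z^2)$ and $w=O(z^{n-1})$, so that $m=z$. Differentiating (7) and using (8), we find
$$\partial_zF=\tfrac12z+O(z^3),\qquad\partial_\zeta F=\zeta-z^2+O(z^3),\qquad\nabla_wF=\nu w-z^nf^\sharp(\hat r)+O(z^{2n+1}).$$
By Lemma 3, a trial point from $x^i$ with $\tau\in\{\eta,1\}$ satisfies
$$z^+=\alpha_\tau z\,(1+O(z)),\tag{13}$$
$$\hat r^+=\alpha_\tau^{-2}\big((1-\tau)\hat r+\tau\big)+O(z),\tag{14}$$
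$$\hat w^+=\alpha_\tau^{-n}\big((1-\tau\nu)\hat w+\tau f^\sharp(\hat r)\big)+O\big(z(N+i)\big).\tag{15}$$

By (14), a long step resets $\hat r$ to $4+O(z)$. By (6) and (14), a short step increases the error $|\hat r-r_j|$ by at most $O(z)$. There are fewer than $2M$ consecutive short steps, and $z^+\ge z/3$. Therefore
$$\hat r_i=r_{j_i}+O(z_i).\tag{16}$$
Now subtract (4) from (15), and use (3) and (16). This gives
$$\beta^{-H_{i+1}}(\hat w_{i+1}-\bar w_{i+1})=\beta^{-H_i}(\hat w_i-\bar w_i)+O\big(z_i(N+i)\big).$$
Summing, and using (10) and (12), we obtain
$$\hat w_i=\bar w_i+O(\delta_0).\tag{17}$$
Estimates (16) and (17) hold for $i\le k$. They also hold for $i=k+1$ once the step at $x^k$ is known to be $\bar\tau_k$.

**3. Backtracking selects the ideal step.** At $x^k$, equations (7), (8), (12), (16) and (17) give
$$\partial_tF=1+z^{2n}\big(G_{j_k}(\bar w_k)+O(\delta_0)\big),\tag{18}$$
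$$\partial_sF=z^{2n}\big(1-\chi(j_k)^2+O(z)\big).\tag{19}$$
Since $|G_{j_k}(\bar w_k)|\ge1/2$, Lemma 3 and (18) show that $\bar\tau_k$ is the first trial step satisfying (P).

It remains to check (S) for $\tau=\bar\tau_k$. The coordinate $z$ changes by $-\tau z/2+O(z^2)$, and every other coordinate changes by $O(z^2)$. Furthermore, $F-F(\bar x)=z^2/4+O(z^3)$ at $x^k$, and likewise at the trial point with $z^+$ in place of $z$. Hence $F(x^k)\ge F(\bar x)$, and
$$F(x^k)-F(x^+)=\frac{\tau z^2}4\Big(1-\frac\tau4\Big)+O(z^3),\qquad\frac1\tau D_h(x^+,x^k)=\frac{\tau z^2}8+O(z^3).$$
The first leading term is at least $3/2$ times the second, so (S) holds for small $\delta_0$.

**4. The output is released exactly at $k^*$.** If $k<k^*$, then (19) is positive and $s_{k+1}=0$. Lemma 3, (13), (16) and (17) now give (11) at index $k+1$, which completes the induction.

If $k=k^*$, then $\bar\tau_k=1$ and $\chi(j_k)=2000$. Lemma 3 and (19) give $s_{k+1}\ge10^4z_k^{2n}>0$, while $m_{k+1}\le m_k=z_k$. $\square$

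### 4.2 Convergence after halting

After the output pixel is released, the simulation may break down. The following argument does not depend on which steps are then selected.

**Proposition 5 (Escape).** *If $k^*<\infty$, the iterates remain in $\mathcal U$ and converge R-linearly to a critical point $x^\infty$ of $\Psi$. This point satisfies*
$$|x^\infty_{p_*}-\tfrac12|\le\tfrac1{100},\qquad F(x^\infty)\le F(\bar x)-\tfrac1{5000}.$$

*Proof.* By Lemma 3, all trial points satisfying (P) remain in $\mathcal U$. The Hessian of $F$ is bounded on $\mathcal B$ and $h''\ge1$, so $F$ is $L$-smooth relative to $h$ there, for some $L$. The trial point minimizes the Bregman model over the box, which gives
$$F(x)-F(x^+)\ge(1/\tau-L)\,D_h(x^+,x).$$
Away from fixed points, every $\tau<\min\{\eta,(1-\gamma)/L\}$ is therefore accepted. Thus the accepted steps are at least some $\tau_{\min}>0$.

Suppose that $0<s\le2/5$ and $s\ge10^4m^{2n}$. By (7) and (8),
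$$-\partial_sF\ge\frac s{1000}-2m^{2n}-\varepsilon s\ge\frac s{2000}.$$
Hence $s^+\ge(1+c)s$ for a fixed $c>0$. Lemma 3(3) also gives
$$10^4(m^+)^{2n}\le\max\{s,\,10^4(C_0\varepsilon s)^{2n}\}=s\le s^+.$$
Starting from Proposition 4, the coordinate $s$ therefore grows geometrically until it exceeds $2/5$.

For $s\in[1/3,2/5]$, we have $\partial_sF=V'(s)+O(m_0+\varepsilon)<0$. Since $|s^+-s|\le1/100$, the iterates subsequently remain in $\mathcal U'=\mathcal U\cap\{s\ge1/3\}$.

On $\mathcal U'$, the seven coordinates $(z,\zeta,w,s)$ are not clipped, and all others are fixed. Let $\nabla'$ denote the gradient in these seven coordinates. Condition (S) and Lemma 3 give
$$F(x^k)-F(x^{k+1})\ge c'\|\nabla'F(x^k)\|^2,\qquad c'>0.\tag{20}$$
In particular, $\nabla'F(x^k)\to0$.

For small $m_0$, the only zero of $\nabla'P$ in $\mathcal U'$ is the point $m=0$, $s=1/2$, where the Hessian of $P$ is positive definite. Take a ball around this point, contained in $\mathcal U'$ and of radius at most $1/100$, on which $P$ is strongly convex. For small $\varepsilon$, (8) implies that $F$ is strongly convex on the ball, and that all zeros of $\nabla'F$ in $\mathcal U'$ lie in its interior.

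There is thus at most one such zero. By compactness it exists, and the iterates converge to it. Strong convexity and (20) make the convergence R-linear. The derivatives in the fixed coordinates are positive, so the limit is critical for $\Psi$. Finally, the limit minimizes $F$ on the ball, and therefore
$$F(x^\infty)-F(\bar x)\le V(1/2)+2\varepsilon=-\tfrac1{4800}+2\varepsilon\le-\tfrac1{5000}.\qquad\square$$

### 4.3 Undecidability of the equilibrium

We can now combine the two phases.

**Theorem 6 (Universality of the forward pass).** *Fix one of the two fidelities, a periodic grid with sides at least $5$, rational backtracking parameters and a two-counter machine. There exist*

- *a regularizer (1) with rational $5\times5$ filters and computable weights,*
- *a pixel $p_*$, and*
- *a computable sequence of rational images $y^N\in(0,1]^\Omega$, $N\ge1$, which differ only in two pixels,*

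*with the following properties. For each $N$, the iteration of Section 2.2 with $x^0=y=y^N$ remains in $[1/16,1]^\Omega$ and converges R-linearly to a critical point $x^\infty$ of $\Psi$. Moreover:*

1. *If the machine does not halt on $N$, then $x^\infty_{p_*}=1$.*
2. *If it halts after $T(N)$ transitions, then $|x^\infty_{p_*}-1/2|\le1/100$. For every $k\le T(N)$, however,*
$$x^k_{p_*}=1,\qquad\Psi(x^k)-\Psi(x^\infty)\ge\tfrac12\big(\Psi(x^0)-\Psi(x^\infty)\big)>0.$$

*Proof.* If the machine does not halt, (9) holds for all $k\ge1$, so $x^k\to\bar x$ R-linearly. At $\bar x$, the machine and output derivatives vanish, and those in the remaining coordinates are positive. Hence $\bar x$ is critical.

If the machine halts, Proposition 5 describes the limit. For $1\le k\le T(N)$, Proposition 4 gives $s_k=0$ and $F(x^k)\ge F(\bar x)$. The gap inequality follows from $F(x^0)=F(\bar x)+O(\delta)$ and $F(\bar x)-F(x^\infty)\ge1/5000$. $\square$

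**Corollary 7.** *For each fidelity, grid and choice of backtracking parameters as in Theorem 6, there is one regularizer with computable parameters for which the following hold on the family $(y^N)$.*

1. *No algorithm, given $y^N$ exactly, always returns $x^\infty$ to within $1/5$ in the maximum norm.*
2. *For every computable $g:\mathbb N\to\mathbb N$, there are infinitely many $N$ such that, for all $k\le g(N)$,*
$$\|x^k-x^\infty\|_\infty\ge0.49,\qquad\Psi(x^k)-\Psi(x^\infty)\ge\tfrac12\big(\Psi(x^0)-\Psi(x^\infty)\big).$$

*Proof.* Apply Theorem 6 to a machine with undecidable halting set. An approximation as in item 1 would decide this set.

If item 2 failed for some $g$, then $T(N)<g(N)$ for all but finitely many halting inputs. Running the machine for $g(N)$ transitions, with a finite table of exceptions, would again decide the set. $\square$

In particular, although every run converges linearly, no valid estimate $\|x^k-x^\infty\|\le C\kappa^k$, with rational $C$ and $\kappa<1$, can be computed from the input.

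**Remark 1.** The analysis uses the regularizer only through (8). It also applies with $E=E_N=0$ and no background pixels. Thus the same conclusions hold when the algorithm minimizes the single polynomial $P$, which has ten variables and algebraic coefficients, over $[0,1]^{10}$. In that version only the rational starting point varies.

**Remark 2.** The experiments in [5] stop when the relative change between iterates is below a tolerance $\epsilon_S\in(0,1)$. By (9), this happens within $O(1+\log(1/\epsilon_S))$ iterations, uniformly in $N$, provided the simulation lasts that long. For every fixed tolerance, infinitely many inputs in Corollary 7 therefore cause the rule to return the value $1$ at a pixel whose limit is about $1/2$.

**Remark 3.** The construction is a worst-case statement in exact arithmetic. The regularizer compensates the fidelity on $\mathcal B$, and we give no bound on its number of filters. We make no claim about trained weights or rounding errors. The proof also needs a rejected step to be tried again at later iterations, as in Algorithm 1 of [5] with a fixed $\tau_0$. It does not apply to variants that never increase the step.

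## 5 Conclusions

Under restarted positivity-preserving backtracking, a fixed geometry-based DEQ model can carry out an arbitrary computation while decreasing its energy and converging linearly. This happens for denoising on a fixed grid, from the default initialization, and away from the singularity of the Bregman potential. The convergence statement of [5] therefore admits no computable iteration bound over its full class of regularizers. An effective theory must restrict that class, change the step-size rule, or settle for approximate criticality in place of approximating the equilibrium.

## Appendix A. Interpolation by Gaussian ridge functions

The next lemma combines two classical facts: the density of ridge functions together with their derivatives [16], and simultaneous approximation and interpolation [17]. We include a proof to keep track of computability.

Let $\phi(u)=e^{-u^2/2}$. Let $\mathcal V$ be the linear span of the functions $v\mapsto\phi(\langle k,v\rangle-\mu)$, where $k\in\mathbb Q^{25}$ has unit norm and $\mu\in\mathbb Q$.

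**Lemma 8.** *Let $B\subset\mathbb R^{25}$ be a compact cube, let $\Phi_0\in C^\infty(B)$, let $r\ge0$ be an integer, and let $X\subset B$ be a finite set of rational points. There are functions $\Phi\in\mathcal V$, arbitrarily close to $\Phi_0$ in $C^r(B)$, whose derivatives up to order $r$ agree with those of $\Phi_0$ on $X$. If the latter are computable, the coefficients of $\Phi$ can be chosen computable.*

*Proof.* Rational points are dense in the unit sphere. Hence the closure of $\mathcal V$ in $C^r(B)$ contains $\phi(\langle k,v\rangle-\mu)$ for all unit vectors $k$ and all real $\mu$. For every real $b$, the identity
$$\int_{\mathbb R}\phi(\langle k,v\rangle-\mu)\,e^{b\mu}\,d\mu=\sqrt{2\pi}\,e^{b^2/2}e^{b\langle k,v\rangle}$$
holds in $C^r(B)$. The closure therefore contains every function $e^{\langle u,v\rangle}$. Differentiation in $u$ at zero shows that it contains all polynomials, so $\mathcal V$ is dense.

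Let $\mathcal J$ send a function to its derivatives up to order $r$ on $X$. This is a continuous surjection onto a finite-dimensional space. By density, we can choose generators $\phi_i$ of $\mathcal V$ such that the $\mathcal J\phi_i$ form a basis of that space.

Approximate $\Phi_0$ by a rational combination $\Phi_1$ of generators, and set
$$\Phi=\Phi_1+\sum_ia_i\phi_i,\qquad\text{where}\quad\sum_ia_i\,\mathcal J\phi_i=\mathcal J(\Phi_0-\Phi_1).$$
The $a_i$ tend to zero as $\Phi_1\to\Phi_0$. When $\mathcal J\Phi_0$ is computable, they solve a nonsingular linear system with computable entries, and are therefore computable. $\square$

## References

[1] S. Bai, J. Z. Kolter, V. Koltun. Deep equilibrium models. *NeurIPS*, 2019.

[2] H. H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.* 42, 2017.

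[3] J. Bolte, S. Sabach, M. Teboulle, Y. Vaisbourd. First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. *SIAM J. Optim.* 28, 2018.

[4] C. Daniele, S. Villa, S. Vaiter, L. Calatroni. Deep equilibrium models for Poisson imaging inverse problems via mirror descent. arXiv:2507.11461.

[5] S. Yang, L. Ratti, Z. Guo. A geometry-based deep equilibrium model for image restoration under multiplicative Gamma noise. arXiv:2608.04944.

[6] A. De Marchi, Y. Malitsky, A. B. Taylor. Mirror descent algorithms with logarithmic barriers. arXiv:2608.22834.

[7] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.

[8] I. Anagnostides, I. Panageas, N. Patris, T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248.

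[9] H. Chen, J. Li, A. M.-C. So. Spurious stationarity and hardness results for Bregman proximal-type algorithms. arXiv:2404.08073.

[10] V. Chatziafratis, T. Roughgarden, J. R. Wang. On the computational power of online gradient descent. *COLT*, 2019.

[11] C. Moore. Unpredictability and undecidability in dynamical systems. *Phys. Rev. Lett.* 64, 1990.

[12] V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou, J. N. Tsitsiklis. Deciding stability and mortality of piecewise affine dynamical systems. *Theoret. Comput. Sci.* 255, 2001.

[13] J. Šíma, P. Orponen. Continuous-time symmetric Hopfield nets are computationally universal. *Neural Comput.* 15, 2003.

[14] M. J. Colbrook, V. Antun, A. C. Hansen. The difficulty of computing stable and accurate neural networks: on the barriers of deep learning and Smale's 18th problem. *Proc. Natl. Acad. Sci. USA* 119, 2022.

[15] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

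[16] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numer.* 8, 1999.

[17] F. Deutsch. Simultaneous interpolation and approximation in topological linear spaces. *SIAM J. Appl. Math.* 14, 1966.
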